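# Riemannian Gradient Descent Is Optimal among Deterministic Methods for Strongly Stable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai et al. showed that Riemannian gradient descent (RGD) solves smooth, geodesically strongly monotone games with $O(\kappa^2\log(1/\epsilon))$ gradient evaluations, whatever the curvature. They asked whether $\kappa^2$ can be lowered to $\kappa$, and whether structured nonmonotone games are within reach. We study both questions for smooth *strongly stable* games, in which the monotonicity inequality is imposed only along geodesics that leave the equilibrium. The guarantee for RGD extends to this larger class on every complete manifold. Our main result is that no deterministic algorithm improves on it: $\Omega(\kappa^2\log(1/\epsilon))$ queries are necessary for symmetric two-player games on a suitable high-dimensional manifold. This holds even if the algorithm knows the manifold, queries anywhere, and receives all derivatives of both losses. In Euclidean space the same class needs only $O(\kappa\log(1/\epsilon))$ queries. Determinism cannot be dropped: with a known manifold and unrestricted computation, a randomized method needs only $O(\kappa^{5/3}\log(1/\epsilon))$ queries. The lower bound makes no claim about the monotone or zero-sum subclasses.

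## 1 Introduction

Convergence proofs for learning in games usually assume that the joint gradient $F$ is strongly monotone. Many of them use this assumption for only one kind of pair: an iterate and the equilibrium $x^\star$. The inequality they need,
$$\langle F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2,$$
is called strong variational stability [13] or quasi-strong monotonicity [12]. It allows nonconvex losses and nonmonotone interactions. If $F$ is $\ell$-Lipschitz and $\kappa=\ell/\mu$, gradient descent gains a constant factor every $O(\kappa^2)$ steps, and the extragradient method does so every $O(\kappa)$ steps [6].

On Riemannian manifolds, extragradient analyses bring curvature bounds into the stepsize and the rate [9, 10]. Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis [1] showed that RGD avoids this. For strongly monotone games it keeps its $\kappa^2$ rate on every complete manifold, a property they call *geometry-agnostic*. Their proof uses monotonicity between consecutive iterates, so it does not cover stable games. They close by asking for a geometry-agnostic rate that is linear in $\kappa$, and for methods that handle structured nonmonotone games.

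We show that, for deterministic algorithms and strongly stable games, these two goals are incompatible. RGD handles the class, and its factor $\kappa^2$ is optimal.

**Related works.** Curvature is known to obstruct acceleration in geodesically convex minimization [8, 4, 5]. Those lower bounds are at most linear in $\kappa$, as they must be, since gradient descent attains that dependence. Recent tight bounds on hyperbolic space concern nonsmooth convex minimization [3, 18]. On the algorithmic side, Roux, Martínez-Rubio and Pokutta [16] solve strongly convex-concave problems on Hadamard manifolds with $\widetilde O(\kappa)$ gradient calls, with curvature entering only through logarithms. We know of no earlier lower bound in which a known geometry forces a superlinear power of $\kappa$.

The closest lower bound is due to Guille-Escuret et al. [7]. They prove that the $\kappa^2$ rate of Euclidean gradient descent is optimal when stability is paired with the growth bound $\|F(x)\|\le\ell\|x-x^\star\|$. Their hard gradients need not be $\ell$-Lipschitz, and Lipschitz continuity removes the obstruction in Euclidean space. Our games are globally $\ell$-smooth and have a unique equilibrium.

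We borrow resisting oracles from [14] and zero-chains from [2]. Hiding a perturbation between sample points is the classical lower-bound argument for numerical integration [15]. Our randomized method adapts the randomized midpoint idea [17], together with an identity for exponential random times used in [19].

**Contributions.** All results concern smooth strongly stable games on complete manifolds without boundary.

1. RGD with the stepsize of [1] contracts the distance to the equilibrium by $1-1/(8\kappa^2)$ at every step (Theorem 4.2).
2. For all large $\kappa$ and every $T$, there is a manifold on which no deterministic algorithm with $T$ queries can guarantee a factor below $\frac12e^{-CT/\kappa^2}$ (Theorem 4.7). The manifold is fixed before the algorithm is chosen. Its dimension is finite but very large.
3. With a known manifold and unrestricted computation between queries, a randomized method contracts the expected distance by $1-c\kappa^{-5/3}$ for every two queries (Theorem 4.9).

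The lower bound leads the algorithm along a long chain of coordinates that says nothing about the equilibrium. The way to the equilibrium is signalled by a drift of size $1/\kappa$, which we switch off near the queries. Stability at the queries must then come from the chain, so the distance to the equilibrium has to slope along the chain at those points. Each query uses about $\kappa^{-2}$ of the variation of that distance, and a constant budget therefore covers about $\kappa^2$ queries.

Two constructions make this work. The first is a single metric that contains, for each slope pattern in a finite list, a point whose distance function has that pattern. The second is a two-player chain with bounded losses in which some player always has a gradient of constant size.

**Organization.** Section 2 collects the tools we use, and Section 3 defines the games and the query model. Section 4 proves the three results, and Section 5 lists what remains open. Two technical proofs are in Appendix A.

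## 2 Preliminaries

Manifolds are smooth, finite-dimensional, connected, complete and without boundary. We write $d$ for the distance and $\mathrm{Exp}$ for the exponential map. Euclidean lengths are written $|\cdot|$, tensors carry operator norms, and $v\ge0$ is meant coordinatewise.

We use three known facts.

* **First variation.** Let $c_1,c_2$ be $C^1$ curves. Let $u_1,u_2$ be the initial and final unit tangents of a minimizing geodesic from $c_1(t)$ to $c_2(t)\ne c_1(t)$. The upper right derivative of $d(c_1,c_2)$ at $t$ is at most $\langle\dot c_2,u_2\rangle-\langle\dot c_1,u_1\rangle$. If the points coincide, it is $\|\dot c_2-\dot c_1\|$.
* **Flows.** A $C^1$ vector field with $\|\nabla V\|\le L$ has a flow for all times, and its time-$s$ map is $e^{L|s|}$-Lipschitz.
* **Lasry–Lions regularization [11].** Let $f$ be a bounded 1-Lipschitz function on a Hilbert space, and let $s>0$. There is a 1-Lipschitz $f_s$ with $|f_s-f|\le s$ whose gradient is $(2/s)$-Lipschitz.

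Fix a smooth $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. Put $S_{a,b}(s)=S(\frac{s-a}{b-a})$ and $\bar S_{a,b}=1-S_{a,b}$.

**Lemma 2.1.** *Let $\mathcal Z$ be a finite subset of a Euclidean space, and let $r>0$. There is a smooth $[0,1]$-valued function $\xi$ that equals $1$ near $\mathcal Z$ and $0$ at distance at least $r$ from $\mathcal Z$. It satisfies $|\nabla\xi|=O(1/r)$ and $\|\nabla^2\xi\|=O(1/r^2)$, uniformly in the dimension and in $\mathcal Z$.*

*Proof.* Regularize $\min\{\mathrm{dist}(\cdot,\mathcal Z),r\}$ with $s=r/10$, mollify at radius $r/10$, and compose with $\bar S_{r/3,2r/3}$. ∎

## 3 Geodesically Stable Games

A game on a Riemannian product $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_N$ consists of $C^2$ losses $L_1,\dots,L_N$. Its operator is $F=(\mathrm{grad}_{x_1}L_1,\dots,\mathrm{grad}_{x_N}L_N)$. The game is *$\ell$-smooth* if $\|\nabla F\|\le\ell$. Equivalently, $F$ is $\ell$-Lipschitz under parallel transport along every geodesic, as in [1].

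**Definition 3.1.** A game is *$\mu$-strongly stable*, for $\mu>0$, if there is $x^\star\in\mathcal M$ such that every geodesic $\gamma:[0,1]\to\mathcal M$ with $\gamma(0)=x^\star$ satisfies
$$\langle F(\gamma(1)),\dot\gamma(1)\rangle\ge\mu\|\dot\gamma(1)\|^2.$$

A smooth $\mu$-strongly monotone game has a zero of $F$ [1, Lemma 4.4], so it is $\mu$-strongly stable.

**Lemma 3.2.** *In an $\ell$-smooth, $\mu$-strongly stable game, $x^\star$ is the unique Nash equilibrium, and*
$$\mu\,d(x,x^\star)\le\|F(x)\|\le\ell\,d(x,x^\star)\qquad\text{for all }x.$$

*Proof.* Short geodesics give $\langle F(x^\star),v\rangle\ge0$ for every $v$, so $F(x^\star)=0$. Both inequalities now follow along a minimizing geodesic. The loss $L_i$ is nondecreasing along any geodesic from $x^\star$ that moves only player $i$, so $x^\star$ is an equilibrium. Every equilibrium is a zero of $F$, which gives uniqueness. ∎

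**Definition 3.3.** A *deterministic algorithm* is given $\mathcal M$, $\mu$, $\ell$ and a starting profile $x^0$. It chooses each query in $\mathcal M$, and finally its output, as an arbitrary function of the earlier answers. The answer to a query is the germ of every loss at that point.

A germ determines the value and all derivatives. Exponential maps, logarithms, parallel transport and all other geometric computations are free.

**Remark 3.4.** In Euclidean space, let $y=x-F(x)/(2\ell)$ and $x^+=x-F(y)/(2\ell)$. The usual extragradient estimate gives
$$|x^+-x^\star|^2\le|x-x^\star|^2-\tfrac1\kappa|y-x^\star|^2-\tfrac34|x-y|^2\le\left(1-\tfrac{3}{8\kappa}\right)|x-x^\star|^2.$$
Thus $O(\kappa\log(1/\epsilon))$ deterministic queries suffice in every dimension.

## 4 Geometry-Agnostic Query Complexity

We first extend the guarantee for RGD, then prove the matching lower bound, and finally show that randomization beats it.

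**Assumption 4.1.** The game is $\ell$-smooth and $\mu$-strongly stable, and $\mu$ and $\ell$ are known. We write $\kappa=\ell/\mu\ge1$.

### 4.1 Riemannian Gradient Descent

**Theorem 4.2.** *Under Assumption 4.1, the iterates $x^{t+1}=\mathrm{Exp}_{x^t}(-\eta F(x^t))$ with $\eta=\mu/\ell^2$ satisfy*
$$d(x^{t+1},x^\star)\le\left(1-\tfrac1{8\kappa^2}\right)d(x^t,x^\star).$$
*Hence $\|F(x^T)\|\le\ell\,e^{-T/(8\kappa^2)}d(x^0,x^\star)$.*

*Proof.* Let $c(s)=\mathrm{Exp}_{x^t}(-sF(x^t))$ and $r(s)=d(c(s),x^\star)$. The velocity $\dot c$ is parallel, so
$$\|\dot c(s)+F(c(s))\|\le\ell s\|F(x^t)\|\le\ell^2s\,r(0).$$
First variation and stability give $r'(s)\le-\mu r(s)+\ell^2s\,r(0)$ almost everywhere. Therefore
$$r(\eta)\le\left(e^{-1/\kappa^2}+\tfrac1{2\kappa^2}\right)r(0).$$
It remains to use $e^{-s}\le1-5s/8$ on $[0,1]$, and Lemma 3.2. ∎

### 4.2 A Lower Bound for Deterministic Algorithms

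Let $\beta\in(0,1)$ be a small absolute constant, $n$ an integer larger than an absolute constant, and $Q\ge1$ an integer. The hard game will have condition number $O(n)$ and $Q$ levels. Set
$$\delta=1/n,\qquad J=\lfloor\beta^2n^2\rfloor,\qquad R=n^3,\qquad m=J+2Jn^2(R+2)^2.$$
The constants $c_1,c_2$ and those hidden in $O(\cdot)$ do not depend on $\beta$, $n$, $Q$ or any dimension.

We begin with the chain. Call a coordinate *small* if its absolute value is less than $1/n$.

**Lemma 4.3.** *To each sequence of distinct indices $i_1,\dots,i_J\in\{1,\dots,m\}$ one can assign a smooth $P:\mathbb R^m\times\mathbb R^m\to[0,1]$ with the following properties. Subscripts $1,2$ refer to its two arguments.*

*(a) $\nabla_1P\ge0$. The derivatives $\nabla_1P$, $\nabla_2P$, $\nabla^2_{11}P$ and $\nabla^2_{12}P$ are $O(1)$, and $\langle\nabla_1P(z,z'),z\rangle=O(n)$.*

*(b) If coordinates $i_j,\dots,i_J$ of $z$ and $z'$ are small, the germ of $P$ at $(z,z')$ is determined by $i_1,\dots,i_j$.*

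*(c) If coordinate $i_J$ of $z$ and $z'$ is small, then $\max\{|\nabla_1P(z,z')|,|\nabla_1P(z',z)|\}\ge c_1>0$.*

The proof is in Appendix A. The next lemma supplies the slope patterns, and it is the source of the exponent $2$.

**Lemma 4.4.** *There is a finite set $\Psi$ of smooth functions $\psi:\mathbb R^m\to[0,\beta]$ satisfying*
$$\nabla\psi\ge0,\qquad|\nabla\psi|\le\beta,\qquad\|\nabla^2\psi\|\le1,\tag{1}$$
*with the following property. Given at most $J$ points $z^j$ with $|z^j|\le R+2$ and unit vectors $v^j\ge0$, some $\psi\in\Psi$ has $\langle v^j,\nabla\psi(z^j)\rangle\ge\delta/2$ for all $j$.*

*Proof.* Consider all smooth $\psi:\mathbb R^m\to[0,\beta]$ satisfying (1). By the Arzelà–Ascoli theorem, a finite subset $\Psi$ approximates all their gradients to within $\delta/4$ on the ball of radius $R+2$.

Given the data, define
$$f_i(s)=\max_j\left(\delta v_i^j-|s-z_i^j|\right)_+,\qquad\tilde\psi(z)=\sum_{i=1}^m\int_{-\infty}^{z_i}f_i(s)\,ds.$$
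Both $\tilde\psi$ and $|\nabla\tilde\psi|^2$ are at most $\sum_{i,j}(\delta v_i^j)^2\le J\delta^2\le\beta^2$. The gradient is nonnegative and 1-Lipschitz, and $\langle v^j,\nabla\tilde\psi(z^j)\rangle\ge\delta$.

Mollify at radius $\delta/4$, and then pass to an approximating member of $\Psi$. Each of these two steps loses at most $\delta/4$. ∎

We now build the geometry. Let $\psi_1,\dots,\psi_K$ be a list containing each member of $\Psi$ exactly $2QJn^4+1$ times. Write points of $\mathcal X=\mathbb R^K\times\mathbb R^m$ as $x=(b,\zeta)$, and put
$$B(x)=\tfrac12|x|^2,\qquad z(x)=\zeta+\frac{R\,\zeta}{\sqrt{|\zeta|^2+n^{-10}}}.$$
The pair $(b,z)$ is a second global coordinate system. The symbol $|x|$ always refers to $(b,\zeta)$. For $p=1,\dots,K$, define
$$o_p=(20e_p,0),\qquad\varphi_p(x)=\bar S_{3,4}(|x|)\,\psi_p(z(x)),\qquad U_p(x)=\tfrac12|x-o_p|^2-\varphi_p(x).$$

Fix a smooth function $\varrho$ with $\varrho(s)=9/2$ for $s\le4$, $\varrho(s)=s$ for $s\ge5$, $\varrho(s)\ge s$ and $0\le\varrho'\le1$. We abbreviate $\varrho=\varrho(|b|)$ and measure progress toward $o_p$ by $\alpha_p(x)=b_p/\varrho$. Then
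$$\sum_p\alpha_p^2\le1,\qquad U_p\le\tfrac12(|x|+20)^2,\qquad\alpha_p<\tfrac12\ \Longrightarrow\ U_p\ge100.\tag{2}$$
For the implication, $|b-20e_p|^2\ge225$ when $|b|\le5$. Otherwise it is at least $|b|^2-20|b|+400\ge300$.

**Lemma 4.5.** *There is a smooth metric $g$ on $\mathcal X$, Euclidean outside a compact set, such that the following hold for every $p$.*

*(a) $U_p=\frac12d(\cdot,o_p)^2$. Every geodesic $\gamma:[0,1]\to\mathcal X$ from $o_p$ is minimizing and has $\dot\gamma(1)=\mathrm{grad}\,U_p(\gamma(1))$.*

*(b) On $\{|x|\le5\}$, the metric $g$ is within a factor $2$ of the flat metric $|db|^2+|dz|^2$, and their connections differ by $O(1)$. There $B$ has $O(1)$ gradient and Hessian. On all of $\mathcal X$ we have $\|\mathrm{Hess}\,B\|=O(\log n)$, and every function $f=f(b)$ satisfies*
$$\|\mathrm{grad}f\|+\|\mathrm{Hess}f\|=O\left(|\nabla f|+\|\nabla^2f\|+\mathbf 1_{5\le|b|\le6}\,|\langle\nabla f,b\rangle|\log n\right).$$

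*(c) The operator $\mathcal Df=\langle\mathrm{grad}f,\mathrm{grad}\,U_p\rangle_g$ satisfies*
$$\mathcal DB\ge\tfrac12|x|^2-30(b_p)_+-O(\beta+n^{-2}),\qquad\mathcal D(B-20b_p)\ge U_p,\tag{3}$$
$$\mathcal D\alpha_p\le-\frac{1-|\alpha_p|}{\varrho}+O(n^{-2})\,U_p,\tag{4}$$
$$\mathcal Df=-\langle\nabla f,\nabla\psi_p\rangle+O(n^{-3})\langle\nabla f,z\rangle\quad\text{for }f=f(z)\text{ and }|x|\le2.\tag{5}$$

The proof is in Appendix A. The metric does not depend on the chain indices, or on which $p$ will be selected.

Next we construct one level of the game. Here $x\in\mathcal X$ is a player's own action and $y\in\mathcal X$ is the opponent's. Let $\chi(x)=\bar S_{1,2}(|x|)$.

**Lemma 4.6.** *Fix a chain $P$ and an index $p$. Write $U=U_p$, $\alpha=\alpha_p$ and*
$$\sigma(z,z')=\langle\nabla_1P(z,z'),\nabla\psi_p(z)\rangle\ge0.$$
*Let $\mathcal Z$ be a finite set of pairs on which $\sigma(z,z')+\sigma(z',z)\ge c_1\delta/2$. There is a smooth $H:\mathcal X\times\mathcal X\to\mathbb R$ with the following properties.*

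*(a) The field $\mathrm{grad}_xH$ and its covariant derivatives in $x$ and $y$ are $O(1)$.*

*(b) Suppose $|\alpha(x)|,|\alpha(y)|<n^{-2}$, and either $(z(x),z(y))\in\mathcal Z$ or $\max\{|x|,|y|\}>2$. Then $H=-\chi(x)\chi(y)P(z(x),z(y))$ in a neighborhood of $(x,y)$.*

*(c) For an absolute constant $c_2\in(0,1/5000]$, the function $W(x,y)=\mathcal D(\delta B+H(\cdot,y))(x)$ satisfies*
$$W(x,y)\ge\delta\,(c_2U(x)-1),\qquad W(x,y)+W(y,x)\ge c_2\delta\,(U(x)+U(y)).$$

*Proof.* Let $\varepsilon=\min\{1/300,c_1/48\}$. If $\alpha\le3\alpha_0$, then $(b_p)_+\le3\alpha_0(5+|x|)$. By (3), we can therefore fix small absolute constants $\alpha_0\in(0,1/10]$ and $\beta$ so that, for large $n$,
$$\mathcal DB\ge\tfrac14|x|^2-\varepsilon\qquad\text{whenever }\alpha\le3\alpha_0.\tag{6}$$
The function $\sigma$ is $O(1)$-Lipschitz. Lemma 2.1, with $r$ a small multiple of $\delta$, gives a function $\xi$ equal to $1$ near $\mathcal Z$, with first and second derivatives $O(n)$ and $O(n^2)$, such that
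$$\xi(z,z')>0\ \Longrightarrow\ \sigma(z,z')+\sigma(z',z)\ge c_1\delta/4.\tag{7}$$
Define
$$\Theta(x,y)=\bar S_{1/4,1/2}(\alpha(y))\Big(1-\chi(x)\chi(y)\big(1-\xi(z(x),z(y))\big)\Big),\qquad\nu(s)=s\,\bar S_{1,2}(n|s|/\varepsilon').$$
With $\mathcal D$ acting on $x$, we have $\mathcal D\Theta=O(n)$, since this derivative vanishes for $|x|>2$. Also $|\nu|\le2\varepsilon'/n$. Fix the absolute constant $\varepsilon'>0$ so that $|\nu(\alpha)\,\mathcal D\Theta|\le\varepsilon$. Note that $\nu'\le1$, $\nu'=O(1)$ and $\nu''=O(n)$.

For a large absolute constant $\Lambda$, let $H=H_1+H_2+H_3+H_4$, where
$$\begin{aligned}
H_1&=-\chi(x)\chi(y)P(z(x),z(y)),&H_2&=-\Lambda S_{\alpha_0,1}(\alpha(x)),\\
H_3&=-20\delta\,b_p\,S_{2\alpha_0,3\alpha_0}(\alpha(x)),&H_4&=-\delta\big(\alpha(x)-\Theta(x,y)\,\nu(\alpha(x))\big).
\end{aligned}$$
The term $H_4$ is the hidden drift. Once it has moved the player a little, $H_2$ and $H_3$ lead the rest of the way to $o_p$.

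*Proof of (a).* We apply Lemma 4.5(b). The function $\alpha$ has Euclidean derivatives $O(1/\varrho)$ and $O(1/\varrho^2)$, and $\langle\nabla\alpha,b\rangle=0$ for $|b|\ge5$. Its Riemannian gradient and Hessian are thus $O(1)$, which handles $H_2$. The derivatives of $H_3$ are $O(\delta\log n)$, and Lemma 4.3(a) handles $H_1$. The required derivatives of $\Theta\,\nu(\alpha)$ are $O(n)$, which handles $H_4$.

*Proof of (b).* Near such a point, $H_2=H_3=0$, $\Theta=1$ and $\nu(\alpha)=\alpha$.

*Proof of (c).* By (5) and Lemma 4.3(a),
$$\mathcal DH_1\ge\chi(x)\chi(y)\sigma-\chi(y)P\,\mathcal D\chi-O(n^{-2})U.$$
The quantity $-\mathcal D\chi$ is a bounded nonnegative multiple of $\mathcal DB$, supported in $1\le|x|\le2$. By (6), it is nonnegative when $\alpha\le3\alpha_0$. On the rest of its support it is $O(1)$, and there $\alpha\in[3\alpha_0,1/2]$ and $\varrho=9/2$. By (4), a large enough $\Lambda$ therefore gives, everywhere,
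$$\mathcal D(H_1+H_2)\ge\chi(x)\chi(y)\sigma+\tfrac\Lambda2S'_{\alpha_0,1}(\alpha)\frac{1-|\alpha|}{\varrho}-O(n^{-2})U.\tag{8}$$
Moreover,
$$\mathcal DH_4=-\delta(1-\Theta\nu')\,\mathcal D\alpha+\delta\,\nu\,\mathcal D\Theta,\qquad0\le1-\Theta\nu'=O(1).\tag{9}$$

We distinguish three ranges of $\alpha=\alpha(x)$. In the first two, $\nu$ and $\nu'$ vanish, so $\mathcal DH_4\ge-O(n^{-2})U$.

* If $\alpha\ge3\alpha_0$, then (3) and (8) give $W\ge\delta U-O(n^{-2})U\ge\delta U/2$.
* If $2\alpha_0\le\alpha\le3\alpha_0$, then $\mathcal DH_3\ge-O(\delta)(1+|x|)$. By (6) and (8),
$$W\ge\delta\left(\tfrac18|x|^2-O(1)\right)+\frac{c}{5+|x|}-O(n^{-2})U$$
for an absolute $c>0$. The quadratic term absorbs the errors when $|x|$ exceeds an absolute constant. The fraction absorbs them otherwise, since $n$ is large. Hence $W\ge\delta(1+|x|^2)/10$.
* If $\alpha<2\alpha_0$, then $H_3$ vanishes locally, and (4), (6), (8) and (9) give
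$$W\ge\chi(x)\chi(y)\sigma+\delta\left(\tfrac15|x|^2-3\varepsilon+(1-\Theta\nu')\frac{1-|\alpha|}{\varrho}\right).\tag{10}$$
This is at least $\delta|x|^2/10$ if $|x|\ge1$. It is at least $\delta/10$ if $|x|<1$ and $\Theta=0$.

Call the player *idle* if $\alpha(x)<2\alpha_0$, $|x|<1$ and $\Theta(x,y)>0$. By (2) and the three cases, a player who is not idle has $W\ge\delta U/5000$. An idle player has $U\le221$ and, by (10), $W\ge\chi(y)\sigma-3\varepsilon\delta$. This proves the first inequality in (c), and the second when neither player is idle.

Suppose only the player at $x$ is idle. Then $\Theta(x,y)>0$ forces $\alpha(y)<1/2$, so $U(y)\ge100$. Consequently
$$W(x,y)+W(y,x)\ge\delta\left(\frac{U(y)}{5000}-3\varepsilon\right)\ge\frac{\delta\,U(y)}{10^4}\ge\frac{\delta\,(U(x)+U(y))}{4\cdot10^4}.$$
If both are idle, then $\chi(x)=\chi(y)=1$ and $\xi(z(x),z(y))>0$. By (7), the sum is at least $\delta(c_1/4-6\varepsilon)\ge c_1\delta/8$, while $U(x)+U(y)\le442$. ∎

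**Theorem 4.7.** *There are absolute constants $\kappa_0,C$ with the following property. For all $\mu,\ell>0$ with $\kappa=\ell/\mu\ge\kappa_0$ and every integer $T\ge0$, there are a complete manifold $\mathcal M_1$, diffeomorphic to a Euclidean space, and a profile $x^0\in\mathcal M_1\times\mathcal M_1$ such that the following holds.*

*For every deterministic algorithm making at most $T$ queries, there is a symmetric two-player game on $\mathcal M_1\times\mathcal M_1$, with $C^\infty$ losses and satisfying Assumption 4.1, on which the output $\hat x$ obeys*
$$d(\hat x,x^\star)\ge\tfrac12e^{-CT/\kappa^2}d(x^0,x^\star)>0.$$

*Proof.* Let $\theta\in(0,1/2]$ be a small absolute constant. Let $\mathcal M_1=\mathcal X^Q$ with the metric $\bigoplus_{k=0}^{Q-1}\theta^{2k}g$, and let $x^0$ be the origin.

Suppose each level $k$ has data $(P_k,p_k,\mathcal Z_k)$ as in Lemma 4.6, with resulting function $H^k$. For $x,y\in\mathcal M_1$, put
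$$L(x,y)=\sum_{k=0}^{Q-1}\theta^{2k}\left[\delta B(x_k)+G_k(y)\,H^k(x_k,y_k)\right],$$
where the gates are $G_0=1$ and $G_k(y)=S_{1/4,1/2}(\alpha_{p_{k-1}}(y_{k-1}))$. The two losses are $L(x,y)$ and $L(y,x)$. Let $x^\star$ be the profile at which both players choose $(o_{p_0},\dots,o_{p_{Q-1}})$.

*Smoothness.* Multiplying a metric and a loss by the same constant changes neither the gradient field nor the operator norm of its covariant derivative. The derivatives within a level are thus $O(1)$, by Lemmas 4.5(b) and 4.6(a). Level $k$ of $F$ depends on just one other level, through $G_k$, and that derivative is $O(\theta)$. So $\nabla F$ is block bidiagonal, and $\|\nabla F\|\le\ell_0$ for an absolute constant $\ell_0$.

*Stability.* Put $V_k=U_{p_k}(x_k)+U_{p_k}(y_k)$ and $V=\sum_k\theta^{2k}V_k$. By Lemma 4.5(a), $V$ is half the squared distance to $x^\star$, and a geodesic from $x^\star$ ends with velocity $\mathrm{grad}\,V$.

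Each gate depends only on the opponent, so $\langle F,\mathrm{grad}\,V\rangle$ is a sum of one contribution per level. By Lemma 4.6(c), a level at which both players' gates equal $1$ contributes at least $c_2\delta\theta^{2k}V_k$. At any level, a player's term is a convex combination of $\delta\mathcal DB$ and $W$. By (2), (3) and Lemma 4.6(c), the level contributes at least $\delta\theta^{2k}(c_2V_k-O(1))$.

Let $j$ be the first level at which $\alpha_{p_j}(x_j)<1/2$ or $\alpha_{p_j}(y_j)<1/2$. All gates up to and including level $j$ equal $1$, and $V_j\ge100$. For small $\theta$, the deficit $\sum_{k>j}O(\theta^{2k})$ is at most $\frac12c_2\theta^{2j}V_j$. If there is no such $j$, there is no deficit. In either case
$$\langle F,\mathrm{grad}\,V\rangle\ge\tfrac12c_2\delta V,$$
so the game is $(c_2\delta/4)$-strongly stable.

Take $n=\lfloor c_2\kappa/(4\ell_0)\rfloor$ and $Q=\lfloor T/J\rfloor+1$. After multiplication of the losses by $\ell/\ell_0$, every game of this form satisfies Assumption 4.1. We suppress this known factor.

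*The resisting oracle.* Treat the output as a further query, and repeat it until there are $QJ$ queries. Split them into phases $k=0,\dots,Q-1$ of $J$ queries each. At the start of phase $k$, the data of all lower levels have been fixed.

Call a query of phase $k$ *inner* if $|x_k|,|y_k|\le2$. Its vectors $z(x_k)$ and $z(y_k)$ have length at most $R+2$, so each has at most $n^2(R+2)^2$ coordinates that are not small.

On receiving the $j$-th query of the phase, choose an unused index $i_j$ that is small in both vectors of every inner query of the phase so far. The value of $m$ guarantees that one exists. Answer with the germs obtained as follows:

* use the true terms at levels below $k$;
* replace $H^k$ by $-\chi(x_k)\chi(y_k)P_k(z(x_k),z(y_k))$;
* keep only $\delta B$ at levels above $k$.

For an inner query, the later indices will also be small, so Lemma 4.3(b) shows that this answer is already determined. For any other query, $\chi(x_k)\chi(y_k)$ vanishes nearby.

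At the end of the phase, $P_k$ is fixed. By Lemma 4.3(c), at each inner query one of the two players has a nonnegative chain gradient of length at least $c_1$. Apply Lemma 4.4 to these players' vectors $z$ and their normalized gradients. Since $\sigma\ge0$, we obtain $\psi\in\Psi$ for which $\sigma(z,z')+\sigma(z',z)\ge c_1\delta/2$ at every inner query. Let $\mathcal Z_k$ consist of these pairs $(z,z')$, in both orders.

By (2), a point of $\mathcal X$ has $|\alpha_p|\ge n^{-2}$ for at most $n^4$ indices $p$. The function $\psi$ occurs $2QJn^4+1$ times in the list. We can therefore choose $p_k$ with $\psi_{p_k}=\psi$ and
$$|\alpha_{p_k}(x_k)|,\ |\alpha_{p_k}(y_k)|<n^{-2}\quad\text{at all queries of phases }0,\dots,k.\tag{11}$$

All answers agree with the final game. For a query of phase $k$, Lemma 4.6(b) justifies the answer at level $k$. Condition (11), applied at levels $k,k+1,\dots$, makes all higher gates vanish near that query.

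Finally, (11) and (2) give $V_{Q-1}\ge200$ at the output, so $d(\hat x,x^\star)\ge20\,\theta^{Q-1}$. Also $0<d(x^0,x^\star)^2\le800/(1-\theta^2)\le40^2$. The ratio of the two distances is at least $\frac12\theta^{T/J}$, and $J=\Omega(\kappa^2)$. ∎

**Remark 4.8.** For $\kappa\ge\kappa_0$ and $\epsilon\le1/4$, Theorems 4.2 and 4.7 show that the worst-case deterministic cost of reducing the distance by a factor $\epsilon$ is $\Theta(\kappa^2\log(1/\epsilon))$. By Lemma 3.2, the same holds for the residual criterion $\|F(\hat x)\|\le\epsilon\,\ell\,d(x^0,x^\star)$ once $\epsilon\le1/(4\kappa^2)$.

There is also a consequence for strongly monotone games. A deterministic guarantee of order $o(\kappa^2)\log(1/\epsilon)$, valid on all complete manifolds, cannot be derived from smoothness and monotonicity against the equilibrium alone. Remark 3.4 shows that these two properties do suffice in Euclidean space.

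### 4.3 A Faster Randomized Method

Rescale the losses so that $\ell=1$. The $C^1$ fields with $\|\nabla G\|\le1$ form a separable space under locally uniform convergence. Fix a dense sequence in this space. It depends only on $\mathcal M$.

**Algorithm 1** (one iteration from $x$, with parameter $h\in(0,1/5]$).

1. Query $F(x)$. If it vanishes, stay at $x$.
2. Let $G$ be the first field in the sequence with $\|G(x)-F(x)\|\le h^2\|F(x)\|$.
3. Draw $s$ from the exponential distribution with mean $h$. Follow the flow of $-G$ from $x$ for time $s$, reaching $y$.
4. Query $F(y)$ and move to $x^+=\mathrm{Exp}_y\big(-h(F(y)-G(y))\big)$.

The field in step 2 exists because $F$ belongs to the space. We count only queries, and make no claim about the cost of finding $G$ or following its flow.

**Theorem 4.9.** *There are absolute constants $c,c'>0$ such that, under Assumption 4.1, Algorithm 1 with $h=c'\kappa^{-2/3}$ satisfies*
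$$\mathbb E\,d(x^T,x^\star)\le(1-c\kappa^{-5/3})^T\,d(x^0,x^\star).$$

*Proof.* Let $r=d(\cdot,x^\star)$ and $V=F-G$, so that $\|\nabla V\|\le2$. We may assume $x\ne x^\star$, and then $y\ne x^\star$ almost surely. Put $v=\|V(y)\|$, and let $u$ be the final unit tangent of a minimizing geodesic from $x^\star$ to $y$. We claim that
$$\sqrt h\,v\le r(y)\quad\Longrightarrow\quad r(x^+)\le r(y)-h\langle u,V(y)\rangle+O(h^{3/2}v).\tag{12}$$

Assume $v>0$ and set $\lambda=\sqrt h\,v$. Let $\gamma:[0,\lambda]\to\mathcal M$ be the final piece of that geodesic, with unit speed, and let $\phi$ be the flow of $-V$. The curve $t\mapsto\phi_{ht/\lambda}(\gamma(t))$ joins $\gamma(0)$ to $\phi_h(y)$. Its velocity is the image of $\dot\gamma-(h/\lambda)V(\gamma)$ under $d\phi_{ht/\lambda}$. Its length is therefore at most
$$e^{2h}\lambda\left(\left\|u-\tfrac h\lambda V(y)\right\|+2h\right)\le\lambda-h\langle u,V(y)\rangle+O(h\lambda).$$
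Here we used $\|u-w\|\le1-\langle u,w\rangle+\frac12\|w\|^2$ with $\|w\|=\sqrt h$. Since $r(\gamma(0))=r(y)-\lambda$, this proves (12) with $\phi_h(y)$ in place of $x^+$.

By first variation, the distance $\Delta(t)$ between $\mathrm{Exp}_y(-tV(y))$ and $\phi_t(y)$ satisfies $\Delta'\le2\Delta+2tv$ almost everywhere. Hence $\Delta(h)=O(h^2v)$, and (12) follows.

Next, $\|G(x)\|\le2r(x)$, so
$$d(x,y)\le2(e^s-1)\,r(x),\qquad v\le\big(h^2+4(e^s-1)\big)\,r(x).\tag{13}$$
The hypothesis of (12) thus holds for $s\le1/20$. For larger $s$, the triangle inequality gives the same conclusion with error $2hv\le40hsv$.

Write $\rho(s)=r(y)$ as a function of $s$. Stability gives $\langle u,F(y)\rangle\ge\rho(s)/\kappa$, and first variation gives $\langle u,G(y)\rangle\le-\rho'(s)$ almost everywhere. Consequently
$$r(x^+)\le\rho(s)-h\rho'(s)-\tfrac h\kappa\rho(s)+O\big((h^{3/2}+hs)\,v\big).$$
Integration by parts gives $\mathbb E[\rho(s)-h\rho'(s)]=\rho(0)=r(x)$. By (13), $\mathbb E\rho(s)\ge r(x)/2$, and the error term has expectation $O(h^{5/2})\,r(x)$. We obtain
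$$\mathbb E\,r(x^+)\le\left(1-\frac h{2\kappa}+O(h^{5/2})\right)r(x).$$
Choose $c'$ small and iterate. ∎

## 5 Concluding Remarks

The geometry-agnostic rate of RGD survives the passage from strongly monotone to strongly stable games, and in the larger class it is optimal among deterministic algorithms. Geometry costs a full factor of $\kappa$ relative to Euclidean space. It also creates a polynomial gap between deterministic and randomized query complexity.

Our construction uses general-sum games, very large dimension and no curvature bound. It does not decide the complexity of strongly monotone games, of zero-sum stable games, or of stable games in a fixed dimension. We also do not know whether the randomized exponent $5/3$ is optimal, or whether an efficiently implementable method attains it.

## A Additional Proofs

### Proof of Lemma 4.3

Each player is pushed along the coordinates just beyond the last ones that the opponent uses. The reward saturates once the player is ahead.

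*Construction.* Let $\pi(s)=4S_{1/n,2/n}(s)\tanh s$. This function is nonnegative and nondecreasing, and both $\pi'$ and $(\pi^2)''$ are $O(1)$. If $\pi(|s|)\le2$, then $|s|\le\min\{1,\,2/n+\pi(|s|)\}$. Define
$$E_k^\pm(z)=\sum_{j=k}^J\pi(\pm z_{i_j})^2,\qquad E_k=E_k^++E_k^-,\qquad E^\pm_{J+1}=0.$$
These are nonincreasing in $k$, with $|\nabla E_k^\pm|=O\big((E_k^\pm)^{1/2}\big)$ and $\|\nabla^2E_k^\pm\|=O(1)$. Since $J\le n^2$,
$$E_k^+(z),E_k^-(z)\le4\quad\Longrightarrow\quad\sum_{j\ge k}z_{i_j}^2\le25.\tag{14}$$

Put $\pi_0=2$ and $\pi_j=\pi(|z'_{i_j}|)$. Put $h_0=0$ and $h_k=\bar S_{2,3}(E_k(z'))$, so that $h_k$ is nondecreasing in $k$. With $\vartheta=S_{3,4}$ and $\Phi=(1+\tanh)/2$, define
$$a(z')=\sum_{k=1}^J\pi_{k-1}\,\bar S_{1,2}(E_k(z'))\,e_{i_k},\qquad Y^\pm(z,z')=\sum_{k=1}^J(h_k-h_{k-1})\,\vartheta(E_k^\pm(z)),$$
$$P=(1-Y^-)\Big(Y^++(1-Y^+)\,\Phi\big(\langle a(z'),z\rangle\big)\Big).$$

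*Proof of (a).* We have $a\ge0$ and $Y^\pm\in[0,1]$. In each coordinate of $z$, the function $Y^+$ is nondecreasing and $Y^-$ is nonincreasing. Hence $0\le P\le1$ and $\nabla_1P\ge0$.

The vector $a$ and its directional derivatives are supported on the coordinates $i_k$ with $k$ in the final segment $I=\{k:E_k(z')<2\}$. We have $\sum_{k\in I}\pi_{k-1}^2\le16+2$. It follows that $|a|\le\sqrt{18}$ and $\|\nabla a\|=O(1)$.

Each $\vartheta(E_k^\pm)$ has $O(1)$ gradient and Hessian, so $\nabla_1Y^\pm$ and $\nabla^2_{11}Y^\pm$ are $O(1)$. For the derivatives in $z'$, fix a sign and abbreviate $\mathcal E_k=E_k^\pm(z)$. Summation by parts gives
$$Y^\pm=\sum_{k=1}^Jh_k\big(\vartheta(\mathcal E_k)-\vartheta(\mathcal E_{k+1})\big).\tag{15}$$
Every $h_k$ has $O(1)$ gradient. The differences in (15) are nonnegative and sum to at most $1$, so $\nabla_2Y^\pm=O(1)$.

The $z$-gradient of the $k$-th difference is
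$$\big(\vartheta'(\mathcal E_k)-\vartheta'(\mathcal E_{k+1})\big)\nabla\mathcal E_{k+1}+\vartheta'(\mathcal E_k)\,\nabla(\mathcal E_k-\mathcal E_{k+1}).$$
The first terms vanish unless $\mathcal E_{k+1}\le4$. Their lengths sum to $O(1)$, because $\vartheta'$ has bounded variation and $\mathcal E_k$ is monotone. The second terms are mutually orthogonal and vanish unless $\mathcal E_k\le4$, so their squared lengths sum to $O(1)$. Any combination of these gradients with $O(1)$ coefficients is thus $O(1)$. This proves $\nabla^2_{12}Y^\pm=O(1)$.

It remains to treat the term $(1-Y^-)(1-Y^+)\Phi(\langle a,z\rangle)$, which vanishes outside the open set $\mathcal O=\{Y^+<1,\ Y^-<1\}$. For $k\in I$ we have $h_k=1$, so $E_k^\pm(z)\ge4$ would force $Y^\pm=1$. On $\mathcal O$, (14) therefore bounds the part of $z$ on which $a$ and its derivatives are supported. The four required derivatives of $\langle a(z'),z\rangle$, and hence of the whole term, are $O(1)$ on $\mathcal O$. The bounds extend to its closure by continuity, and the term is identically zero elsewhere.

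The same observations show that $\partial P/\partial z_i$ vanishes unless $i$ is one of the $J$ chosen indices and $\pi(|z_i|)\le2$. In that case $|z_i|\le1$. Hence $\langle\nabla_1P,z\rangle=O(\sqrt J)=O(n)$.

*Proof of (b).* Near such a point, $\pi_k$, $E_k(z)$ and $E_k(z')$ vanish for all $k\ge j$. The sum defining $a$ then stops at $k=j$, and (15) stops at $k=j-1$. No remaining term involves a later index.

*Proof of (c).* The sets $\{k:E_k(z)<3\}$ and $\{k:E_k(z')<3\}$ are final segments. After exchanging $z$ and $z'$ if necessary, the first contains the second. Then $h_k>0$ implies $E_k(z)<3$, so $Y^\pm=0$ and $\nabla_1Y^\pm=0$. Thus
$$\nabla_1P=\Phi'(\langle a,z\rangle)\,a,\qquad|\langle a,z\rangle|\le5\sqrt{18},$$
where the bound comes from (14).

Let $k\ge1$ be the least index with $E_k(z')\le1$. It exists because $\pi_J=0$. For the same reason, $|a|^2\ge\pi_{k-1}^2+E_k(z')$. The right side equals $E_{k-1}(z')>1$ if $k\ge2$, and is at least $4$ if $k=1$. We may take $c_1=\Phi'(5\sqrt{18})$. ∎

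### Proof of Lemma 4.5

We first stretch the $\zeta$ directions to make room for the chain. We then adjust the $b$ directions so that all $K$ equations $\|\mathrm{grad}\,U_p\|^2=2U_p$ hold together. These equations are linear in the inverse metric.

*The stretched metric.* Let $\tau=|\zeta|$, $\tau_0=n^{-5}$ and $t(\tau)=|z|=\tau+R\tau(\tau^2+\tau_0^2)^{-1/2}$. Then $t'=1+R\tau_0^2(\tau^2+\tau_0^2)^{-3/2}$, and
$$1\le t'\le t/\tau\le1+n^8,\qquad|\tau t''|\le3t',\qquad\tau^2\log t'\le R\tau_0=n^{-2}.\tag{16}$$
The Jacobian $Z=\partial z/\partial\zeta$ is symmetric, with radial eigenvalue $t'$ and tangential eigenvalue $t/\tau$. Put $\omega=\bar S_{5,6}(|b|)\,\bar S_{5,6}(\tau)$ and
$$g_0=|db|^2+|Z^\omega d\zeta|^2=|db|^2+\lambda_1^2\,d\tau^2+\lambda_2^2\,g_{\mathbb S^{m-1}},\qquad\lambda_1=(t')^\omega,\quad\lambda_2=\tau(t/\tau)^\omega.$$
This metric is smooth and dominates the Euclidean one. It equals $|db|^2+|dz|^2$ on $\{|x|\le5\}$, and it is Euclidean outside $\mathcal K=\{|b|\le6,\ \tau\le6\}$.

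For $f=f(b)$, the $g_0$-Hessian is the block diagonal operator
$$\nabla^2f\ \oplus\ \langle\nabla f,\nabla_b\omega\rangle\log Z,\qquad\text{where }\|\log Z\|=O(\log n).\tag{17}$$
For $\tau^2/2$, the nonzero Hessian entries in an orthonormal frame are the radial, mixed and tangential ones:
$$\lambda_1^{-2}(1-\tau\,\partial_\tau\log\lambda_1),\qquad-\tau\lambda_1^{-1}\nabla_b\log\lambda_1,\qquad\tau\lambda_1^{-2}\,\partial_\tau\log\lambda_2.$$
By (16), they are $O(\log n)$ everywhere and $O(1)$ on $\{|x|\le5\}$. So the derivative bounds in (b) hold for $g_0$. By (1), $\varphi_p$ and its $g_0$-gradient are $O(\beta)$, and its $g_0$-Hessian is $O(1)$.

*The correction.* Write $U_p^0=\frac12|x-o_p|^2$. The error in the $p$-th equation under $g_0$ is
$$\Delta_p:=2U_p-\|dU_p\|_{g_0}^2=\tau^2\big(1-(t')^{-2\omega}\big)-2\varphi_p+2\langle dU_p^0,d\varphi_p\rangle_{g_0}-\|d\varphi_p\|_{g_0}^2.$$
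By (16), the first term lies in $[0,2n^{-2}]$ and has $O(1)$ differential. It vanishes outside $\mathcal K$. The other terms are $O(\beta)$, have $O(1)$ differential, and vanish for $|x|\ge4$.

We seek a metric of the form
$$g=\sum_{q=1}^Kw_q^{-1}\,db_q^2+|Z^\omega d\zeta|^2.$$
The equations $\|dU_p\|_g^2=2U_p$ become
$$\sum_qA_{pq}(w_q-1)=\Delta_p,\qquad A_{pq}=(\partial U_p/\partial b_q)^2.\tag{18}$$
On $\{|b|<7\}$, the vector $\nabla_bU_p$ differs from $-20e_p$ by at most $8$. Hence $A_{pp}\ge144$ and $\sum_{q\ne p}A_{pq}\le64$. The matrix $A$ is strictly diagonally dominant, with $\|A^{-1}\|_{\infty\to\infty}\le1/80$.

So (18) has a unique smooth solution there. It equals $1$ outside $\mathcal K$, and we extend it by $1$ to all of $\mathcal X$. For small $\beta$ and large $n$,
$$|w_q-1|\le\tfrac12\ \text{ everywhere},\qquad|w_q-1|\le n^{-2}\ \text{ for }|x|\ge4.\tag{19}$$
In particular, $g$ is a complete metric within a factor $2$ of $g_0$.

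*Proof of (a).* The function $r=\sqrt{2U_p}$ is smooth and positive away from $o_p$, with gradient of length $1$. Its gradient curves are therefore unit-speed geodesics, defined for all forward time. They are minimizing, because $r$ is 1-Lipschitz and grows at unit rate along them.

Near $o_p$, the metric is Euclidean and $r=|x-o_p|$. Every unit-speed geodesic from $o_p$ thus starts as a gradient curve, and it remains one by uniqueness of geodesics. The Hopf–Rinow theorem now gives (a).

*Proof of (b).* For a $g_0$-unit vector $v$ and $|b|<7$, the Cauchy–Schwarz inequality gives
$$\sum_q|dA_{pq}(v)|\le2\,|\nabla_bU_p|\,|\partial_v\nabla_bU_p|=O(1).$$
Differentiating (18) then yields $\max_q|dw_q(v)|=O(1)$.

Now differentiate $g-g_0=\sum_q(w_q^{-1}-1)\,db_q^2$ with the connection of $g_0$, and evaluate on unit vectors. Derivatives of the coefficients form a diagonal matrix and contribute $O(1)$. Derivatives of the forms $db_q$ contribute Hessians of linear functions of $b$, with coefficient vectors of length $O(\max_q|w_q-1|)$. By (17), these vanish unless $5\le|b|\le6$, where by (19) they are $O(n^{-2}\log n)$.

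Thus $\nabla^{g_0}g=O(1)$. By the Koszul formula, the two connections differ by $O(1)$, and they agree outside $\mathcal K$. The bounds already proved for $g_0$ transfer to $g$.

*Proof of (c).* Direct computation gives
$$\mathcal DB=\sum_qw_qb_q^2-20w_pb_p+\tau^2(t')^{-2\omega}-\langle dB,d\varphi_p\rangle_g,$$
which yields the first bound in (3). Next, $B-20b_p=U_p+\varphi_p-200$, so $\mathcal D(B-20b_p)=2U_p+\mathcal D\varphi_p$. The last term is $O(\beta)$ and is supported where $U_p\ge100$. This gives the second bound.

For (4), if $|b|\le4$ then $\mathcal D\alpha_p=\frac29w_p\,\partial U_p/\partial b_p\le-1$. If $|b|\ge4$, then by (19) $\mathcal D\alpha_p$ differs from $\langle\nabla\alpha_p,b-20e_p\rangle$ by $O(n^{-2})$. The difference vanishes outside $\mathcal K$, and $U_p\ge1$ on $\mathcal K$. Put $s=|b|\varrho'/\varrho\in[0,1]$ and $c=b_p/|b|$. Then
$$\varrho\,\langle\nabla\alpha_p,b-20e_p\rangle=(1-s)(b_p-20)-20s(1-c^2)\le-15(1-sc^2),$$
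because $s<1$ forces $|b|\le5$. Since $sc^2\le|\alpha_p|$, this proves (4).

Finally, on $\{|x|\le2\}$ we have
$$\nabla_zU_p=\frac{\tau}{t\,t'}\,z-\nabla\psi_p,\qquad0<\frac{\tau}{t\,t'}\le\frac3R,$$
with the quotient extended continuously to $\tau=0$. The $z$ block of $g$ is $|dz|^2$ there, which gives (5). ∎
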